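# Fully Dated Vines: From Unrevised Transforms to the Cost of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ng and Tao (2026) show that a vine copula fitted to unrevised marginal forecast transforms has a larger variance than a terminal refit. Their estimator still recomputes the conditional transforms in the higher trees. This paper asks whether the cost compounds when those are retained too, as in one-pass estimation. For Gaussian vines the answer depends on the shape of the vine, which has no effect on the refit. In tree $k$ of a D-vine, the variance is at most $1+k^2$ times that of the refit, and the exponent is sharp. In a C-vine the worst-case ratio is $e^{\Theta(k)}$. On an explicit sequence of banded correlation matrices with bounded condition number, every D-vine has a bounded ratio, while a C-vine estimates an ordinary correlation with exponentially growing variance. With a number of variables of order $\log T$, that estimate misses the root-$T$ rate by a power of $T$. In fixed dimension, a terminal correction restores refit efficiency without revising any transform.

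**Keywords:** Vine copulas, Recursive estimation, Generated regressors, Online estimation, Error propagation.

**JEL Classification:** C13, C32, C53.

## 1 Introduction

A forecaster who issues a joint distribution every month accumulates several kinds of surprise. Each outcome has a position in its own marginal forecast. It also has a position in its forecast distribution given other outcomes of the same month. A vine copula uses the first kind of probability integral transform (PIT) to fit its first tree, and the second kind to fit all later trees.

Ng and Tao (2026) keep the marginal PITs at the values they had on arrival and calculate the resulting loss of efficiency. Their rule recomputes the whole history of conditional PITs whenever a pair copula is updated. Applied throughout, the same record-keeping principle would keep those values too. Each tree would then learn from the dated errors of the tree below. I call this the *fully dated* fit and ask how its cost grows with depth.

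Gaussian vines isolate the question. All untruncated Gaussian vines parametrize the same model (Bedford and Cooke, 2002), so a difference between shapes must come from the estimation rule. The table gives the worst-case limiting variance of a Fisher-transformed pair correlation in tree $k$.

| Rule | D-vine | C-vine |
|---|---|---|
| Terminal refit | $1$ | $1$ |
| Dated margins only | $3/2$ | $3/2$ |
| Fully dated | between $ck^2/\sqrt{\log 2k}$ and $1+k^2$ | between $c\,1.17^k$ and $1+6\cdot2^k$ |

The last row is the main result. To first order, only scale errors pass between Gaussian trees. Each edge acts on its two incoming errors by a matrix that is a Euclidean contraction. A D-vine uses each output at most once, so the whole network dissipates error. A C-vine copies one output to every edge of the next tree, and the lag in the dated estimates lets those copies reinforce one another. This happens even on banded correlation matrices with bounded condition number. It also changes the convergence rate of the nonlinear estimator when the dimension grows logarithmically.

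The closest result is that of Ng and Tao, whose harmonic weights go back to West (1996). Stepwise vine estimation (Aas et al., 2009) is otherwise analyzed with recomputed transforms. Hobæk Haff (2013) proves semiparametric efficiency of its rank-based version for the Gaussian copula. Gauss and Nagler (2025) allow the dimension to grow and find in simulations that D-vines are harder to estimate than C-vines. The worst-case ordering under full dating is the reverse. Schulz et al. (2026) propose an online vine estimator and evaluate it numerically. Their algorithm includes covariates, penalties and forgetting, and is not covered here. Honig and Messerschmitt (1981) and Sohie and Sibul (1984) give approximate analyses of the adaptive lattice filter, a time-series relative of the D-vine with a different update.

Several tools are borrowed. The covariance in Section 3 has the usual stochastic-approximation form (Fabian, 1968). Its expression on the unit circle reflects the relation between the Cesàro operator and the shift (Brown, Halmos and Shields, 1965). Amplification by triangular systems is a familiar possibility (Trefethen and Embree, 2005), and the energy argument is in the spirit of passive filter theory (Fettweis, 1986). The contribution is to determine how much amplification the two standard vine shapes permit.

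Section 2 defines the estimator, Section 3 gives its limit law, and Section 4 contains the results on depth. All proofs are in the appendices.

## 2 Model and Estimation

### 2.1 Recursive margins and a fixed vine

The setting is that of Ng and Tao. With $x_t=(1,y_{t-1}',\ldots,y_{t-p}')'$, let
$$y_{it}=x_t'\beta_i+\sigma_iZ_{it},\qquad \sigma_i>0,\quad i=1,\ldots,n.$$

**Assumption 1 (VAR and innovations).** The VAR is stable and stationary. The vectors $Z_t$ are iid, with standard normal coordinates and nonsingular correlation matrix $R$.

Then $Q=Ex_tx_t'$ is positive definite. Let $\widehat Q_m$ be its sample version from $m$ observations. The estimate $\widehat\beta_{i,m}$ is OLS if $\lambda_{\min}(\widehat Q_m)\ge m^{-1/4}$ and zero otherwise. The estimate $\widehat\sigma^2_{i,m}$ is the larger of $m^{-1/4}$ and the mean squared residual. The dated normal score is
$$\widehat Z_{it}=(y_{it}-x_t'\widehat\beta_{i,t-1})/\widehat\sigma_{i,t-1}.$$

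For an edge $e$ of a regular vine, let $\ell_e(\theta_{<e},\theta_e,z)$ be its log pair density. It is evaluated at the conditional PITs computed from $(\Phi(z_i))_{i\le n}$ with the lower-tree parameters $\theta_{<e}$. Put $g_e=\partial_{\theta_e}\ell_e$, and stack these scores in tree order as $g$.

**Assumption 2 (Vine and scores).**

(i) The copula of $Z_t$ is the given simplified vine at a point $\theta_0$ interior to a compact product $\Theta=\prod_e\Theta_e$.

(ii) The function $E\ell_e(\theta_{<e,0},\cdot,Z_t)$ is uniquely maximized at $\theta_{e,0}$, with Hessian $-I_e\prec0$.

(iii) Uniformly on a neighborhood of $\Theta$, the derivatives of $\ell_e$ of total order zero to three, and of order at most two in $z$, are continuous and bounded by a polynomial in $\|z\|$.

These are Assumptions 1–4 of Ng and Tao, who verify them for Gaussian and positive Clayton vines.

### 2.2 The fully dated fit

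Let $b=\lceil T^\eta\rceil$ with $0<\eta<1$, and put $N=T-b$. Start from any $\widehat\theta_b\in\Theta$ known at date $b$. For $m>b$, choose measurably
$$\widehat\theta_{e,m}\in\arg\max_{\vartheta\in\Theta_e}\sum_{t=b+1}^m\ell_e(\widehat\theta_{<e,t-1},\vartheta,\widehat Z_t).\tag{2.1}$$
The inputs for date $t$ are computed once, from the forecast issued at $t-1$. A Gaussian edge needs only their running second moments.

The *dated-margins* estimator of Ng and Tao replaces $\widehat\theta_{<e,t-1}$ by the terminal lower-tree estimates. The *terminal refit* also recomputes $\widehat Z_t$ from the terminal margins.

## 3 Inference for the Fully Dated Vine

### 3.1 The limit law

Evaluate scores at $(\theta_0,Z)$, where $Z$ has the law of $Z_t$. Put
$$\varphi(z)=(z_1,\ldots,z_n,z_1^2-1,\ldots,z_n^2-1)',\qquad J=E\partial_\theta g,\qquad \mathcal I=\operatorname{diag}(I_e).$$
Let $B$ have columns $-E\partial_{z_i}g$, $i\le n$, followed by $-\frac12E(Z_i\partial_{z_i}g)$, $i\le n$. Ng and Tao (Sections 3.2 and 3.4) show that the refit has influence function $-J^{-1}(g+B\varphi)$. They also show that dating the margins adds $\operatorname{Var}(J^{-1}B\varphi)$ to its limiting covariance.

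Define
$$\xi=\begin{pmatrix}\varphi\\ \mathcal I^{-1}g\end{pmatrix},\qquad G=\begin{pmatrix}0&0\\ \mathcal I^{-1}B&I+\mathcal I^{-1}J\end{pmatrix}.$$
The matrix $G$ carries errors to strictly higher trees, so $G^n=0$. For complex $\omega$, let $\psi(\omega)$ be the copula block of $\{I-(1-\omega)G\}^{-1}\xi$. It is a polynomial in $\omega$, and $\psi(0)$ is the refit influence function. Write $\oint$ for the average over $|\omega|=1$.

**Theorem 3.1 (Fully dated limit).** *Under Assumptions 1 and 2,*
$$\sqrt T(\widehat\theta_T-\theta_0)\Longrightarrow N(0,\Omega),\qquad \Omega=\oint E\{\psi(\omega)\psi(\omega)^*\}.$$

The refit uses the value of $\psi$ at the center of the disc, and full dating uses its mean square on the boundary. By Parseval's identity, each nonconstant coefficient adds a positive semidefinite term. With a single edge there is one such term, and it is the term found by Ng and Tao.

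### 3.2 A correction that revises no transform

Let $\widehat J,\widehat{\mathcal I},\widehat B$ average the defining derivatives at $(\widehat\theta_{t-1},\widehat Z_t)$ over $b<t\le T$. Let $\bar\theta$ and $\widehat\varphi$ be the corresponding averages of $\widehat\theta_{t-1}$ and $\varphi(\widehat Z_t)$. Put
$$\widetilde\theta=\widehat\theta_T-\widehat J^{-1}\{\widehat B\widehat\varphi+(\widehat J+\widehat{\mathcal I})(\widehat\theta_T-\bar\theta)\},\tag{3.1}$$
with no correction if $\widehat J$ is singular.

**Proposition 3.2 (Recovery of refit efficiency).** *Under Assumptions 1 and 2, $\widetilde\theta$ is asymptotically linear with influence function $\psi(0)$.*

This is a one-step adjustment of the kind used for online estimating equations (Schifano et al., 2016). It needs only running averages. The costs below therefore belong to the rule (2.1), and the dated record contains enough information to undo them.

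## 4 The Variance Cost of Depth

### 4.1 The Gaussian recursion

From now on $Z\sim N(0,R)$, the vine is untruncated, and $\theta_e=\operatorname{artanh}\rho_e$. Let $Z_{i|D}$ be the standardized residual of $Z_i$ given $Z_D$. The edge $e=(i,j\mid D)$ has inputs $X=Z_{i|D}$ and $Y=Z_{j|D}$, with correlation $\rho_e$. Its outputs are
$$X^+=X\cosh\theta_e-Y\sinh\theta_e,\qquad Y^+=Y\cosh\theta_e-X\sinh\theta_e.\tag{4.1}$$
Each input above the first tree is an output of the preceding tree. Write $q_U=U^2-1$, $v_e=\Omega_{ee}$, and
$$\kappa_e=\frac{\rho_e}{1+\rho_e^2},\qquad \mu_e=\frac{\rho_e^2}{1+\rho_e^2},\qquad r_e=\frac{XY-\rho_e(X^2+Y^2)/2}{1-\rho_e^2}.$$
Both $|\kappa_e|$ and $\mu_e$ are below $1/2$. The variable $r_e$ is the classical influence function of the Fisher-transformed sample partial correlation, and has variance one.

**Lemma 4.1 (Propagation of scale errors).** *Set $F_{Z_i}=0$, and define in tree order*
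$$W_e=\tfrac12(q_X+q_Y+F_X+F_Y),\qquad F_{X^+}-F_X=F_{Y^+}-F_Y=-2\mu_e(1-\omega)W_e.\tag{4.2}$$
*Then $\psi_e=r_e-\omega\kappa_eW_e$, and*
$$v_e=1+\kappa_e^2\oint E|W_e|^2.\tag{4.3}$$
*At every edge, the refit has limiting variance one and the dated-margins estimator has limiting variance at most $3/2$.*

Thus $v_e$ is also the variance ratio relative to the refit. The bound $3/2$ shows that dating the margins alone never compounds.

### 4.2 D-vines

In a D-vine every tree is a path.

**Theorem 4.2 (Polynomial cost).** *Let $e$ lie in tree $k$ of a D-vine.*

*(i) For every $R$, $v_e\le1+k(k-\frac12)$. If all pair correlations have modulus at most $\bar\rho<1$, then also $v_e\le1+k/(1-\bar\rho^2)$.*

*(ii) For an absolute constant $c>0$, $\sup_Rv_e\ge ck^2/\sqrt{\log 2k}$.*

*(iii) Suppose $R\succeq\lambda I$ and $R_{ij}=0$ for $|i-j|>w$. Then $v_e\le C(\lambda,w)$, whatever the dimension, the depth, and the order of variables along the vine.*

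The upper bounds come from an exact energy identity. The lower bound uses the upper trees to split the sensitivity of one edge into many parts and align their phases. The lower trees then expose all those parts to the same noise.

### 4.3 C-vines

In the C-vine, tree $k$ joins variable $k$ to each later variable, given variables $1,\ldots,k-1$.

The following model separates the two shapes. For independent standard normal $\varepsilon_{j,l}$, with $j\ge0$ and $1\le l\le4$, put $Z_{0,l}=\varepsilon_{0,l}$ and
$$Z_{j,l}=\tfrac14\bigl(2\sqrt2\,\varepsilon_{j-1,1}-2\varepsilon_{j-1,2}-\sqrt2\,\varepsilon_{j-1,3}+\varepsilon_{j-1,4}+\varepsilon_{j,l}\bigr),\qquad j\ge1.\tag{4.4}$$
Order the variables lexicographically. Let $R_n$ be the correlation matrix of the first $n$, where $n\equiv1\pmod4$ and $n\ge13$. Its entry $\varrho=(R_n)_{n-4,n}$ equals $\sqrt2/8$.

**Theorem 4.3 (Exponential cost).**

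*(i) In tree $k$ of any regular vine, $v_e\le1+6\cdot2^k$.*

*(ii) In tree $k$ of a C-vine, $\sup_Rv_e\ge c\,1.17^k$. For every $\rho\in(0,1)$, the supremum still grows exponentially when all pair correlations are restricted to $\{0,\rho\}$.*

*(iii) The matrices $R_n$ have bandwidth at most seven and uniformly bounded condition numbers. The limiting variance of the fitted $\varrho$ is $(31/32)^2$ for the refit. It is bounded in $n$ for the fully dated D-vine in the order $1,\ldots,n$. It is at least $c\,1.06^n$ for the fully dated C-vine.*

In the construction, a block of $M$ roots passes a scale error to the next block with gain $\{1-\mu(1-\omega)\}^M-1$. At the refit value $\omega=0$ this gain has modulus below one. On the unit circle the $M$th power can have negative real part, and the gain then has modulus above one.

### 4.4 Growing dimension

The preceding results let $T$ grow before $n$. The next theorem shows that their conclusion does not depend on that order of limits.

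**Theorem 4.4 (Loss of the root-$T$ rate).** *Fix $p$, $\eta$, $\lambda\in(0,1)$, and $\Theta_e=[-\theta_*,\theta_*]$ with $\cosh^2\theta_*>1/\lambda$. Let $y_t=Z_t\sim N(0,R)$ with $R\succeq\lambda I$, and estimate all VAR coefficients and scales. There is $c_0>0$ with the following property. Along any sequence of such models and regular vines with $n\le c_0\log T$, the error in any chosen edge parameter or entry of $R$, divided by its delta-method standard deviation under $\Omega/T$, converges to $N(0,1)$.*

*In particular, take $R=R_n$, with $\lambda$ a common lower eigenvalue bound and $n$ the largest admissible integer below $c_0\log T$. For some $\nu>0$,*
$$T^{1/2-\nu}\,|\widehat\varrho_{\rm C}-\varrho|\to_p\infty,\qquad T^{1/2}(\widehat\varrho_{\rm D}-\varrho)=O_p(1),$$
*where the subscripts denote the two fully dated vines of Theorem 4.3(iii).*

The same rates hold for $1/4+\arcsin(\varrho)/(2\pi)$, the probability that both outcomes fall below their conditional medians. A bivariate event can thus inherit the error accumulated across the whole vine.

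## 5 Conclusion

When every transform in a Gaussian vine is retained, the shape of the vine becomes a statistical decision. D-vines have at most quadratic cost in depth, and bounded cost on banded, uniformly nonsingular models. C-vines can have exponential cost on those same models and can lose the parametric rate.

The depth results concern Gaussian pairs fitted by copula likelihood, which takes the unit variance of its inputs as given. They are worst-case statements, and the examples are not calibrated to data. A factor $\sqrt{\log k}$ remains between the D-vine bounds, and the worst exponential base is located only between $1.17$ and $2$. For Clayton vines, Section 3 supplies the covariance and the correction, but the growth with depth remains open.

# Appendices

## A Limit Theory for the Fully Dated Fit

Write $O_*(c_j)$ for a variable whose $L^r$ norm is at most $C_rc_j$ for every finite $r$, uniformly in the time index and in $b$. Such bounds multiply by Hölder's inequality. For martingale differences and $r\ge2$, Burkholder's inequality gives $\|\sum d_i\|_r^2\le C_r\sum\|d_i\|_r^2$. Call a sequence of events *negligible* if its probabilities decay faster than every power of the index.

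### A.1 Recursive margins

Put $s_{i,m}=m^{-1}\sum_{t\le m}x_tZ_{it}$ and $\bar\varphi_m=m^{-1}\sum_{t\le m}\varphi(Z_t)$. Define the predictable vector $a_{m+1}\in\mathbb R^{2n}$ by
$$a^{\rm loc}_{i,m+1}=x_{m+1}'Q^{-1}s_{i,m},\qquad a^{\rm sc}_{i,m+1}=m^{-1}\sum_{t\le m}(Z_{it}^2-1).$$
The next lemma is a moment version of the lag-design cancellation of Ng and Tao.

**Lemma A.1 (Dated scores).** *Under Assumption 1, $a_{m+1}=O_*(m^{-1/2})$ and*
$$\widehat Z_{it}=Z_{it}-a^{\rm loc}_{it}-\tfrac12Z_{it}a^{\rm sc}_{it}+O_*(t^{-1}),\qquad \sum_{m=b}^{b+j-1}(a_{m+1}-\bar\varphi_m)=O_*(\log2j).$$

*Proof.* Stability gives $x_t-Ex_t=\sum_{l\ge1}C_lZ_{t-l}$ with geometrically decaying $C_l$. Hence $\widehat Q_m-Q$ is an absolutely summable combination of averages of martingale differences. It is $O_*(m^{-1/2})$, as are $s_{i,m}$, $\bar\varphi_m$ and $a_{m+1}$.

Outside negligible events, the safeguards are inactive, $\widehat Q_m\succeq Q/2$, and
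$$\frac{\widehat\beta_{i,m}-\beta_i}{\sigma_i}=\widehat Q_m^{-1}s_{i,m},\qquad \frac{\widehat\sigma_{i,m}^2}{\sigma_i^2}=1+a^{\rm sc}_{i,m+1}-s_{i,m}'\widehat Q_m^{-1}s_{i,m}\ge\frac12.$$
Taylor expansion proves the first formula there. The safeguards give $\widehat Z_t=O_*(t)$ globally, so the negligible events do not affect it.

The intercept gives $(Ex_t)'Q^{-1}x_s=1$. The only nonzero coordinates of $a_{m+1}-\bar\varphi_m$ are therefore
$$\sum_{l\ge1}(C_lZ_{m+1-l})'Q^{-1}s_{i,m}.$$
In term $l$, replace $s_{i,m}$ by $s_{i,m-l}$, taken as zero when $m\le l$. The error is $O_*(l\|C_l\|/m)$. The new terms are martingale differences in $m$, and any $j$ consecutive ones sum to $O_*(\|C_l\|\sqrt{\log2j})$. Summing over $m$ and $l$ completes the proof. ∎

### A.2 Rate and linearization

Put $\delta_j=\widehat\theta_{b+j}-\theta_0$, and let $\mathbb P_j$ average over the dates $b+1,\ldots,b+j$.

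**Lemma A.2 (Preliminary rate).** *Under Assumptions 1 and 2, $\delta_j=O_*((1+j)^{-2/5})$.*

*Proof.* Induct over trees. In the averaged criterion (2.1), replace the dated lower-tree parameters and normal scores by their true values. By Assumption 2(iii), Lemma A.1 and the induction hypothesis, this changes the criterion, its gradient and its Hessian by $O_*(j^{-2/5})$, uniformly in $\vartheta$.

For any fixed tolerance, a finite net and Burkholder's inequality now put the criterion and its Hessian uniformly within that tolerance of their population versions, outside negligible events. By Assumption 2(ii), the maximizer then lies in a fixed ball about $\theta_{e,0}$ on which the criterion is uniformly strongly concave. Its error is at most a constant times the gradient at $\theta_{e,0}$. That gradient is $O_*(j^{-2/5})$ because $Eg_e=0$. Compactness handles the negligible events and $j=0$. ∎

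*Proof of Theorem 3.1.* The averaged score at the maximizer is $O_*(1)$. It vanishes unless $\|\delta_{e,j}\|$ exceeds a fixed constant, so Lemma A.2 makes it $O_*(j^{-4/5})$.

Expand each of its summands about $(\theta_0,Z_t)$. The second-order remainders average to $O_*(j^{-4/5})$. Replacing first derivatives by their expectations costs $O_*(j^{-9/10})$. For the own-edge term, this error is a centered average times $\delta_{e,j}$. For the other terms it is a martingale average, since $a_t$ and $\widehat\theta_{t-1}$ are predictable. Thus
$$\mathcal I\delta_j=\mathbb P_jg+B\,\mathbb P_ja+(J+\mathcal I)\frac1j\sum_{i=1}^{j-1}\delta_i+O_*(j^{-4/5}).\tag{A.1}$$
Moreover,
$$\bar\varphi_{b+i}-\mathbb P_i\varphi=\frac b{b+i}(\bar\varphi_b-\mathbb P_i\varphi)=O_*(b^{1/4}i^{-3/4}).$$
With $u_j=((\mathbb P_j\varphi)',\delta_j')'$, Lemma A.1 turns (A.1) into
$$u_j=\mathbb P_j\xi+\frac Gj\sum_{i=1}^{j-1}u_i+O_*(b^{1/4}j^{-3/4}).$$
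Substitute this equation into itself until $G^n=0$ ends the expansion. Each averaging multiplies the bound $j^{-3/4}$ by at most four. Therefore
$$\sqrt Nu_N=\frac1{\sqrt N}\sum_{s=1}^N\sum_{l<n}w_l(s)G^l\xi(Z_{b+s})+O_*((b/N)^{1/4}),\tag{A.2}$$
where $\sum_lw_l(s)x^l=\prod_{i=s}^{N-1}(1+x/i)$.

For complex $|x|=1/4$ and $(s-1)/N<u\le s/N$, this product differs from $u^{-x}$ by at most $Cu^{-1/4}/s$. For $s\ge2$ this follows by taking logarithms, and for $s=1$ by bounding both terms. Cauchy's estimate gives
$$\left|w_l(s)-\frac{(-\log u)^l}{l!}\right|\le\frac{C4^lu^{-1/4}}s,\qquad w_l(s)\le C4^l(N/s)^{1/4}.\tag{A.3}$$
The first bound has $L^2(du)$ norm $O(4^lN^{-1/4})$. Since $\int_0^1(-\log u)^l\,du=l!$,
$$\frac1N\sum_sw_l(s)w_m(s)=\binom{l+m}l+O(4^{l+m}N^{-1/4}).\tag{A.4}$$
By Vandermonde's identity, the binomial coefficient equals $\oint(1-\omega)^l(1-\bar\omega)^m$. This identifies $\Omega$. The summands in (A.2) are independent, and the second bound in (A.3) makes the sum of their third absolute moments $O(N^{-1/2})$. Lyapunov's theorem and $N/T\to1$ finish the proof. ∎

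*Proof of Proposition 3.2.* By Lemma A.1, $\varphi(\widehat Z_t)-\varphi(Z_t)+a_t$ is a martingale difference of order $t^{-1/2}$ plus $O_*(t^{-1})$. Hence $\widehat\varphi=\mathbb P_N(\varphi-a)+o_p(N^{-1/2})$. Equation (A.1) then gives
$$B\widehat\varphi+(J+\mathcal I)(\widehat\theta_T-\bar\theta)=J\delta_N+\mathbb P_N(g+B\varphi)+o_p(N^{-1/2}).$$
By Lemma A.2 and Assumption 2(iii), the errors in the estimated matrices are $O_p(N^{-2/5})$, as are the vectors they multiply. Substitution in (3.1) proves the claim. ∎

## B The Gaussian Recursion and D-Vines

### B.1 Proof of Lemma 4.1

Suppress the edge index on $\rho,\kappa,\mu$. Differentiating the Gaussian pair density gives
$$g_e=\rho+\frac{(1+\rho^2)XY-\rho(X^2+Y^2)}{1-\rho^2},\qquad I_e=1+\rho^2,\qquad E(X\partial_Xg_e)=E(Y\partial_Yg_e)=-\rho.$$
Perturb the marginal locations, relative variances and edge parameters in a direction $u=(\dot a^{\rm loc},\dot a^{\rm sc},\dot\theta)$. The derivative of the fitted version of $U=Z_{i|D}$ equals $-V_UU/2$ plus an affine function of $Z_D$, where
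$$V_{Z_i}=\dot a_i^{\rm sc},\qquad V_{X^+}=V_X-2\rho\dot\theta_e,\qquad V_{Y^+}=V_Y-2\rho\dot\theta_e.$$
This follows inductively by differentiating (4.1). Indeed, modulo affine functions of the conditioning variables of $X^+$, both $Y$ and its derivative vanish, $X\cosh\theta_e$ equals $X^+$, and $X\sinh\theta_e$ equals $\rho X^+$.

Functions of $Z_D$ are independent of $(X,Y)$, and $\partial_Xg_e,\partial_Yg_e$ have mean zero. The affine terms therefore leave the expected score unchanged, and $(Gu)_e=\kappa(V_X+V_Y)/2$. The equation defining $\psi$ becomes
$$\psi_e=\xi_e+(1-\omega)\kappa\frac{V_X+V_Y}2,\qquad V_{X^+}-V_X=V_{Y^+}-V_Y=-2\rho\psi_e,\qquad V_{Z_i}=q_{Z_i}.\tag{B.1}$$
Direct expansion gives
$$r_e=\xi_e+\kappa(q_X+q_Y)/2,\qquad q_{X^+}-q_X=q_{Y^+}-q_Y=-2\rho r_e.$$
Suppose $(1-\omega)(q_U-V_U)=\omega F_U$ for both inputs, as holds in the first tree. Then (B.1) gives $\psi_e=r_e-\omega\kappa W_e$, and the same relation follows for the outputs. Parseval's identity proves (4.3).

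For dated margins, $-J^{-1}B\varphi$ solves (B.1) with $\omega=0$ and every $\xi_e=0$. Then $V_{X^+}=(1-\mu)V_X-\mu V_Y$, so $\|V_U\|_2\le\sqrt2$ throughout. The added variance is at most $2\kappa^2\le1/2$. It approaches $1/2$ when the other pair correlations vanish and $\rho_e\to1$. ∎

### B.2 The energy identity and the upper bounds

Relabel the variables so that the target is $e_*=(1,k+1)$. The relevant edges are $(i,j)$, $1\le i<j\le k+1$, each conditioned on the variables between $i$ and $j$. Their inputs satisfy $X_{ij}^+=X_{i,j+1}$ and $Y_{ij}^+=Y_{i-1,j}$. Fix $|\omega|=1$ and put $h=1-\omega$, so that $2\operatorname{Re}h=|h|^2$.

Define weights $c_e\in\mathbb C^2$ downward from $c_{e_*}=(\frac12,\frac12)'$. For $e=(i,j)\ne e_*$, let $c_e^+$ consist of the first entry of $c_{(i,j+1)}$ and the second entry of $c_{(i-1,j)}$. Missing entries are zero. Put
$$c_e=(I-\mu_eh\mathbf 1\mathbf 1')c_e^+,\qquad \gamma_e=-\mu_eh\,\mathbf 1'c_e^+,\qquad \gamma_{e_*}=\tfrac12.$$
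Substituting (4.2) one tree at a time, until $F=0$ is reached, yields
$$W_{e_*}=\sum_e\gamma_e(q_{X_e}+q_{Y_e}).\tag{B.2}$$

The matrix $I-\mu_eh\mathbf 1\mathbf 1'$ fixes $(1,-1)'$. It multiplies $\mathbf 1$ by a number of squared modulus $1-2\mu_e(1-2\mu_e)|h|^2$. Hence, for $e\ne e_*$,
$$d_e:=\|c_e^+\|^2-\|c_e\|^2=\mu_e(1-2\mu_e)|h|^2|\mathbf 1'c_e^+|^2\ge0,\qquad |\gamma_e|^2=d_e\sinh^2\theta_e.\tag{B.3}$$
The sum of $\|c_e^+\|^2$ over a tree equals the sum of $\|c_e\|^2$ over the tree above. This is where the D-vine structure is used. Telescoping gives
$$\sum_{e\text{ in tree }l}\|c_e^+\|^2\le\tfrac12\quad(l<k),\qquad \sum_{e\ne e_*}d_e\le\tfrac12.\tag{B.4}$$

*Proof of Theorem 4.2(i).* For jointly normal $U,U'$ of mean zero and variance one, $Eq_Uq_{U'}=2(EUU')^2$. The $X_{ij}$ with a common $j$ are orthonormal, and so are the $Y_{ij}$ with a common $i$. Splitting (B.2) into these $2k$ groups gives $E|W_{e_*}|^2\le8k\sum_e|\gamma_e|^2$. Thus
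$$v_{e_*}-1\le2k\oint\sum_e|\gamma_e|^2.$$
For $e\ne e_*$ we have $|\gamma_e|^2\le|h|^2\|c_e^+\|^2/2$. Since $\oint|h|^2=2$, (B.4) bounds the integral by $\frac14+\frac{k-1}2$. Alternatively, (B.3) and (B.4) bound it by
$$\frac14+\frac{\bar\rho^2}{2(1-\bar\rho^2)}\le\frac1{2(1-\bar\rho^2)}.$$
These are the two claims. ∎

*Proof of Theorem 4.2(iii).* We may take $w\ge1$. Let $d(i,j)$ be distance in the order in which $R$ is banded. Every principal submatrix $R_S$ has spectrum in $[\lambda,2w+1]$. Expanding its inverse in powers of $I-R_S/(2w+1)$ gives the standard decay bound (compare Demko, Moss and Smith, 1984)
$$|(R_S^{-1})_{ij}|\le\lambda^{-1}\{1-\lambda/(2w+1)\}^{d(i,j)/w}.$$
For $S=D\cup\{i\}$, the coefficients of $Z_{i|D}$ are row $i$ of $R_S^{-1}$ divided by $(R_S^{-1})_{ii}^{1/2}\ge1$. Consequently $|EZ_{i|D}Z_{j|D'}|\le Ct^{d(i,j)}$ for all $D,D'$, where $C$ and $t<1$ depend only on $\lambda,w$.

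Let $\Gamma_i$ be the sum of $|\gamma_e|$ over edges $e\ne e_*$ having $i$ as an endpoint. Observe that
$$\sum_{j>i}\sinh^2\theta_{ij}\le\prod_{j>i}\cosh^2\theta_{ij}=\frac1{\operatorname{Var}(Z_i\mid Z_{i+1},\ldots,Z_{k+1})}\le\frac1\lambda,$$
and likewise for $j<i$. Cauchy–Schwarz, (B.3) and (B.4) give $\sum_i\Gamma_i^2\le2/\lambda$. The part of (B.2) excluding $e_*$ therefore has squared $L^2$ norm at most
$$2C^2\sum_{i,j}\Gamma_i\Gamma_jt^{2d(i,j)}\le\frac{4C^2}\lambda\,\frac{1+t^2}{1-t^2}.$$
The remaining term has norm at most $\sqrt2$. ∎

### B.3 Proof of Theorem 4.2(ii)

Since $v_e\ge1$, assume $k\ge128$. Pair correlations in a vine can be assigned freely in $(-1,1)$ (Bedford and Cooke, 2002). Give selected *active* edges correlation $1-\epsilon$ and all others zero. The target and every edge in trees $1,\ldots,K=\lfloor k/2\rfloor$ are active. We let $\epsilon\downarrow0$ with $k$ fixed. The weights converge uniformly in $\omega$, so they may be computed with $\mu=1/2$ at active edges.

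**The upper trees.** Place edge $(i,j)$ at the grid point $(i-1,k+1-j)$. First entries of the weights travel north, and second entries travel east. The origin loads column zero and row zero with weight $1/2$ each. Inactive points change nothing. At an active point, a single incoming weight continues with factor $\alpha=(1+\omega)/2$ and turns with factor $\alpha-1$. These two factors sum to $\omega$.

At step $s=1,2,\ldots$, choose either a loaded column $x<s$ and activate $(x,s)$, or a loaded row $y<s$ and activate $(s,y)$. This loads one new line. Along each line the active points are met in order of creation, and each receives weight from one direction only. Any binary splitting scheme with $S$ splits can thus be realized within $[0,S]^2$.

Let $m$ be the largest integer with $2^{m+5}\le k/2$. Split both initial weights completely to depth $m$. Split a leaf reached by $l$ turns completely to a further depth $d_l\in\{0,1,2,3\}$, where $d_l\equiv-l\pmod4$. There are fewer than $2^{m+4}$ splits, so all occur above tree $K$. The total weight entering tree $K$ is
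$$P(\omega)=\sum_{l=0}^m\binom ml\alpha^{m-l}(\alpha-1)^l\omega^{d_l}.$$
For $\omega=e^{\mathrm i\phi}$ we have $\alpha-1=\mathrm i\alpha\tan(\phi/2)$. Relative to $\alpha^m$, term $l$ has phase $d_l(\phi-\pi/2)$. If $|\phi-\pi/2|\le1/3$, it follows that
$$|P|^2\ge\cos^2(1)\,(1+\sin\phi)^m.$$
Integrating over $|\phi-\pi/2|\le1/(3\sqrt m)$ gives
$$\oint|h|^2|P|^2\ge c\,2^m/\sqrt m\ge c'k/\sqrt{\log k}.\tag{B.5}$$

**The lower trees.** Each fully active tree multiplies the total weight by $\omega$. For $l\le K$, the sum of $\gamma_e$ over tree $l$ is therefore $-\frac12h\omega^{K-l}P$.

The inputs of an active edge have correlation $1-\epsilon$, and its outputs have correlation $-(1-\epsilon)$. These relations connect all inputs of tree $l\le K$. Those inputs thus coincide up to sign in $L^2$ as $\epsilon\downarrow0$. The inputs of a higher edge $(i,j)$ are orthogonal to $Y_{i,i+l}$, and hence asymptotically orthogonal to every input of tree $l$.

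The variables $\chi_l=q_{Y_{1,l+1}}$, $l\le K$, are orthogonal with variance two. By the preceding paragraph and (B.2), $E(W_{e_*}\chi_l)\to-2h\omega^{K-l}P$. Bessel's inequality and $\kappa_{e_*}^2\to1/4$ give
$$\liminf_{\epsilon\downarrow0}(v_{e_*}-1)\ge\frac K2\oint|h|^2|P|^2.$$
Now apply (B.5). ∎

## C Exponential Growth

*Proof of Theorem 4.3(i).* For $h=1-\omega$ with $|\omega|=1$,
$$|1-\mu h|^2+|\mu h|^2=1-\mu(1-2\mu)|h|^2\le1.$$
Let $L_l$ be the largest $\|F_U\|_2$ among the inputs of tree $l$. Then (4.2) gives $L_1=0$ and $L_{l+1}\le\sqrt2L_l+2\sqrt2$. Hence
$$\|W_e\|_2\le\sqrt2+L_k\le(4+2\sqrt2)2^{(k-1)/2},$$
and (4.3) gives the bound. ∎

*Proof of Theorem 4.3(ii).* Divide the variables into consecutive blocks $0,1,\ldots$ of size $M$. Give every edge between adjacent blocks correlation $\pm\rho$, and every other edge correlation zero. The signs will not matter. Put $\mu=\rho^2/(1+\rho^2)$ and $\alpha=1-\mu(1-\omega)$, and write $\langle A\rangle=E(Aq_{Z_1})/2$.

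All inputs above the first tree are independent of $Z_1$, so $\langle q_U\rangle=0$ for them. On a nonzero edge above the first tree, with root input $X$, (4.2) thus reads
$$\langle F_{Y^+}\rangle=\alpha\langle F_Y\rangle+(\alpha-1)\langle F_X\rangle.\tag{C.1}$$
Zero edges leave $F$ unchanged.

For a variable in block one, the first tree produces $\langle F\rangle=-\mu(1-\omega)(1+\rho^2)=-\rho^2(1-\omega)$. The other roots in block zero have $F=0$, so each multiplies this value by $\alpha$. Suppose that all root inputs in block $j\ge1$ have $\langle F\rangle=f_j$. A variable in block $j+1$ starts from zero and undergoes (C.1) $M$ times, ending at $(\alpha^M-1)f_j$. Therefore
$$f_j=-\rho^2(1-\omega)\alpha^{M-1}(\alpha^M-1)^{j-1}.$$

The edge $e$ joining the first variables of blocks $j$ and $j+1$ lies in tree $jM+1$ and has $\langle W_e\rangle=f_j/2$. Cauchy–Schwarz gives $v_e\ge\frac12\kappa_e^2\oint|f_j|^2$. By continuity near $\omega=\mathrm i$,
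$$\oint|f_j|^2\ge c_\Lambda\Lambda^j\quad\text{whenever}\quad0<\Lambda<|1-(1-\mu+\mathrm i\mu)^M|^2.\tag{C.2}$$
For every $\rho\in(0,1)$, the argument of $1-\mu+\mathrm i\mu$ lies in $(0,\pi/4)$. Some power has negative real part, which permits $\Lambda>1$. For $M=3$ and $\rho\uparrow1$, the upper limit on $\Lambda$ tends to $13/8>1.17^3$. The remaining tree indices are reached by putting fewer than $M$ independent variables first. ∎

*Proof of Theorem 4.3(iii).* In (4.4), nonadjacent blocks are independent. This gives the bandwidth and $\|R_n\|\le15$. In block notation,
$$\varepsilon_j=4Z_j-H\varepsilon_{j-1},\qquad H=\mathbf 1(2\sqrt2,-2,-\sqrt2,1).$$
The rank-one matrix $H$ has spectral radius $\sqrt2-1$. The inverse Cholesky factor of $R_n$ therefore has norm at most $4\sum_{l\ge0}\|H^l\|<\infty$, uniformly in $n$.

Since $\psi_e(0)=r_e$, the chain rule gives the refitted $\varrho$ the influence function of a sample correlation. Its variance is $(1-\varrho^2)^2=(31/32)^2$. In the D-vine, $\varrho$ is a smooth function of the ten edge parameters on variables $n-4,\ldots,n$. Their true values do not depend on $n$, so Theorem 4.2(iii) bounds its variance.

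For the C-vine, (4.4) is the block model above with $M=4$, $\rho=2^{-1/2}$, and signs $(+,-,-,+)$ according to the root's position in its block. Write $n=4j+5$ and $i=n-4$, so that $j\ge2$. The Cholesky factor has entries
$$L_{ml}=\tanh\theta_{lm}\prod_{s<l}\operatorname{sech}\theta_{sm}\quad(l<m),\qquad L_{mm}=\prod_{s<m}\operatorname{sech}\theta_{sm}.$$
At the true parameter, $L_{ii}=1/4$ and $\theta_{ln}=0$ for $l<i$. Differentiating $\varrho=\sum_{l\le i}L_{il}L_{nl}$ shows that its limiting variance is $\oint E|\psi_\varrho|^2$, where
$$\psi_\varrho=\sum_{l<i}L_{il}\psi_{ln}+\frac{1-\rho^2}4\psi_{in}-\frac\rho4\sum_{l<i}\rho_{li}\psi_{li}.$$
No first-tree edge has a nonzero coefficient here, so every $r_e$ that occurs has $\langle r_e\rangle=0$. The first sum contributes nothing else, because $\kappa_{ln}=0$. Also $\langle\psi_{in}\rangle=-\omega\kappa_{in}f_j/2$. Summing the increments (4.2) for variable $i$ gives $\langle\sum_{l<i}\rho_{li}\psi_{li}\rangle=\omega f_j/\{2(1-\omega)\}$. Hence
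$$\langle\psi_\varrho\rangle=-\frac{\omega f_j}8\left\{(1-\rho^2)\kappa_{in}+\frac\rho{1-\omega}\right\}.$$
On the unit circle the braces have real part above $\rho/2$. The variance is therefore at least $c\oint|f_j|^2$. Finally, $\mu=1/3$ and
$$\left|1-\left(\frac{2+\mathrm i}3\right)^4\right|^2=\frac{8320}{6561}>1.06^4,$$
so (C.2) completes the proof. ∎

## D Proof of Theorem 4.4

We show that, for each fixed moment order $r$, the constants in Appendix A can be taken to be $C_r^n$. Here $C_r$ depends only on $r$ and the fixed quantities in the theorem.

**Margins and derivatives.** In this model $Q\succeq\lambda I$, and the filter in Lemma A.1 has $p$ terms. The constants in that proof are therefore polynomial in $n$. Since $1-\rho_e^2\ge\lambda$, the true edge parameters stay a fixed distance from $\pm\theta_*$.

By (4.1), each fitted input is a linear form in $z$. Its coefficients are sums of at most $2^n$ products of at most $n$ hyperbolic factors. Assumption 2(iii) thus holds with envelope $C^n(1+\|z\|^2)$.

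The Hessian in $z$ of $\sum_e\ell_e$ is $I-R(\theta)^{-1}$, and $\|R(\theta)\|\le n$. Differentiating the inverse bounds the first two derivatives of $R(\theta)$ by $C^n$.

Apply (B.1) with an arbitrary unit vector in place of $\xi$. For $|1-\omega|\le1$, its entries grow by at most a constant factor per tree. Cauchy's estimate in $1-\omega$ gives $\|G^l\|\le C^n$ for all $l$.

**The preliminary rate.** The following argument replaces the proof of Lemma A.2. For an edge, let $\widehat S_j$ and $S_j$ be the empirical second-moment matrices of its dated and true inputs, and put $S=ES_j$. The population criterion has derivative $(\rho_e-\tanh\vartheta)\cosh2\vartheta$. The derivative of the sample criterion differs from it by at most $C\|\widehat S_j-S\|$. Therefore
$$|\delta_{e,j}|\le C\min(1,\|\widehat S_j-S\|)\le C'(\|S_j-S\|+D_j),\qquad D_j^2=\mathbb P_j\{(\widehat X-X)^2+(\widehat Y-Y)^2\}.$$
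The second inequality is Cauchy–Schwarz when both terms are below one, and is trivial otherwise.

Fix $r\ge2$. Suppose both input errors at date $b+j$ have $L^r$ norm at most $Lj^{-2/5}$ for all $j$, with $L\ge1$. Minkowski's inequality gives $\|D_j\|_r^2\le10L^2j^{-4/5}$. Hence $\|\delta_{e,j}\|_r\le C_rL(1+j)^{-2/5}$. At date $b+j$, (4.1) gives
$$|\widehat X^+-X^+|\le C\{|\widehat X-X|+|\widehat Y-Y|+|\delta_{e,j-1}|(|X|+|Y|)\},$$
and similarly for $Y^+$. The current true inputs are independent of $\delta_{e,j-1}$. The outputs thus satisfy the hypothesis with $C_rL$ in place of $L$. Lemma A.1 starts the induction, and Lemma A.2 follows with constant $C_r^n$.

**Completion.** The $L^2$ remainder in (A.2) uses a fixed number of products of these bounds, at finitely many moment orders, and at most $n$ averagings. It is therefore at most $C^n(b/N)^{1/4}$. By (A.3) and (A.4), the covariance error is at most $C^nN^{-1/4}$, and the sum of third absolute moments is at most $C^nN^{-1/2}$. For an entry of $R$, the normalized delta-method remainder has $L^2$ norm at most $C^nN^{-3/10}$.

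All four bounds vanish when $n\le c_0\log T$ and $c_0$ is small. The variances under $\Omega$ are at least their refit values, which are one for an edge and $(1-R_{ij}^2)^2\ge\lambda^2$ for an off-diagonal entry. Lyapunov's theorem gives the normal limit. The last assertion follows from Theorem 4.3(iii), for any $0<\nu<\frac12c_0\log1.06$. ∎
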